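# A logarithmic barrier for KL-robust Navier–Stokes programs with point queries of Gaussian data

Claude

*Autonomous unpublished manuscript*

## Abstract

The Generator–Agent–Verifier (GAV) environment of Li and Mou (2026) has two guarantees, both stated on a Kullback–Leibler (KL) ball around the generated problem distribution. We determine how accurate a program can be on such a ball, for two families of Navier–Stokes problems on a rectangular two-dimensional torus with aspect ratio in $(1,2)$. In the first, the initial vorticity is a Gaussian field of finite smoothness and the forcing is fixed. The second is an explicit family of manufactured solutions. A program may make $n$ adaptive, randomized point queries of its inputs and compute without limit. Its loss is the componentwise relative velocity error used in GAV, capped at one. In both families, a grid solver has mean loss polynomially small in $n$. Yet the smallest worst-case loss over a KL ball of fixed radius $\rho>0$ is of order $\rho/\log^2 n$ as $n\to\infty$. Every such ball contains a single target distribution on which no sequence of programs converges at a polynomial rate. Within a family of divergences, we also characterize those that restore polynomial rates.

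## 1 Introduction

An agent that develops PDE programs needs to know whether accuracy on generated problems carries over to the problems of interest. Li and Mou (2026) give two results on this question. Their Proposition 1 bounds the relative error of a test score, assuming that the target is KL-close to the Generator and that the normalized loss is sub-exponential. Their Theorem 1 shows that idealized guided development, in a convex setting, approaches the best worst-case loss $F^\star$ over a KL ball at rate $O(1/T)$ in the number of rounds.

Neither argument uses the PDE. This leaves two questions:

- **Evaluation at high resolution:** Can the tail assumption hold uniformly as a solver is refined, so that one Generator certifies solvers of every accuracy?
- **The value of guided development:** How small can $F^\star$ be for programs with a given budget of input queries?

We answer both for two families of Navier–Stokes (NS) problems. The mechanism is hydrodynamic instability. Flows that stay near an unstable shear of amplitude $A$ have probability at least $e^{-CA^2}$, and they amplify unresolved data by $e^{cA}$. At $A\asymp\log n$, they defeat every program with $n$ queries. Such flows are too rare to appear in a test set of polynomial size, but giving them weight $w$ costs only $O(w\log^2n)$ in KL divergence.

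All results concern the torus, query model, and loss of Section 2. The contributions are:

- For Gaussian initial vorticity of finite smoothness, and for an explicit manufactured Generator, we show that the smallest probability of a loss of at least $1/40$ is $\exp(-\Theta(\log^2n))$.
- For these Generators, we show that KL closeness cannot certify polynomial accuracy. In particular, Proposition 1 of Li and Mou applies at KL distance $\varepsilon\leq1$ only to programs with mean loss at least $c\varepsilon/\log^2n$.
- For the same Generators, we determine the optimal guided objective at each fixed radius up to constant factors. We also show that a divergence in our family restores polynomial rates exactly when it charges a large log-likelihood ratio $x$ at least $e^{c\sqrt x}$.

## 2 Problem setup

**Inputs.** The setting has four parts.

1. **PDE specification.** Fix a viscosity $\nu>0$ and $\alpha\in(1/2,1)$. Let $\mathbb T$ be the torus with periods $2\pi/\alpha$ in $x$ and $2\pi$ in $y$, with normalized measure. Let $H$ be the mean-zero subspace of $L^2(\mathbb T)$, with norm $\|\cdot\|$. Write $K=(-\partial_y,\partial_x)\Delta^{-1}$. A problem is a pair $(\omega_0,f)\in H\times C([0,1];H)$, and its solution satisfies
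$$
\partial_t\omega+u\cdot\nabla\omega=\nu\Delta\omega+f,\qquad u=K\omega,\qquad \omega(0)=\omega_0. \tag{1}
$$

2. **Generator.** The Generator is a distribution $\widehat P$ on problems.

3. **Program-development task.** A query returns the initial velocity $K\omega_0$ at one point, or the force $Kf$ at one space–time point. Let $\mathfrak A_n$ be the class of measurable programs that make at most $n$ queries and output a velocity field $\widehat u$. Queries may be adaptive and randomized, and computation is free. With $\|\cdot\|_{t,x}$ the norm of $L^2([0,1]\times\mathbb T)$, the loss of a program $\mathcal A$ is
$$
\ell_{\mathcal A}=\mathbb E\min\left\{1,\ \frac12\sum_{k=1}^2\frac{\|\widehat u_k-u_k\|_{t,x}}{\|u_k\|_{t,x}}\right\}. \tag{2}
$$
The expectation is over the program's random seed. The loss is one if a denominator vanishes. This is the continuous version of the NS error of Li and Mou, capped because their Theorem 1 requires bounded losses.

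4. **Agent setting.** The Agent knows $\widehat P$ and has an unlimited development budget.

**Output.** The Agent returns a program in $\mathfrak A_n$. We study its mean loss $\mu_P(\mathcal A)=\mathbb E_P\ell_{\mathcal A}$ under a target $P$, and the optimal guided objective
$$
F_n^\star(\rho)=\inf_{\mathcal A\in\mathfrak A_n}\ \sup_{R:\,D_{\mathrm{KL}}(R\|\widehat P)\leq\rho}\mathbb E_R\ell_{\mathcal A}.
$$
Positive constants $c,C$ may depend on $\alpha$, $\nu$, $\widehat P$, and the exponent $p$ below. They do not depend on $n$ or on the program.

## 3 Limits of KL-robust experimentation

Section 3.1 determines how often programs must fail. Sections 3.2 and 3.3 derive the consequences for the Verifier and for guided development.

### 3.1 Generating problems with rare failures

We say that $\widehat P$ has *log-square failures with exponent $p>0$* if both of the following hold for every $n\geq2$.

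- **(H)** There is a distribution $R_n$ with $dR_n/d\widehat P\leq e^{C\log^2n}$ such that $\mathbb E_{R_n}\ell_{\mathcal A}\geq1/20$ for every $\mathcal A\in\mathfrak A_n$.
- **(G)** There is a deterministic program $\mathcal G_n\in\mathfrak A_n$, querying a fixed grid, such that $\widehat P(\ell_{\mathcal G_n}>n^{-p})\leq Ce^{-c\log^2n}$.

Property (H) implies $\widehat P(\ell_{\mathcal A}\geq1/40)\geq e^{-C\log^2n}/40$, so the two properties match up to the constant in the exponent. Property (G) implies $\mu_{\widehat P}(\mathcal G_n)\leq Cn^{-p}$.

Fix $s>1$. Let $\gamma$ be a centered Gaussian measure on $H$ whose real Fourier coefficients are independent, with variance comparable to $|m|^{-2s}$ at wave vector $m$.

**Assumption 1.** Under $\widehat P$, the forcing $f$ is fixed, and for some $B<\infty$ the law of $\omega_0$ satisfies
$$
B^{-1}e^{-B\|\omega_0\|^2}\leq\frac{d\widehat P}{d\gamma}(\omega_0)\leq Be^{B\|\omega_0\|^2},\qquad \mathbb E_{\widehat P}\,e^{\|\omega_0\|^2/B}\leq B.
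$$

**Theorem 1.** *Under Assumption 1, $\widehat P$ has log-square failures with every exponent $0<p<(s-1)/2$.*

The proof is in Appendix A.2.

Assumption 1 allows $f=0$ and $\widehat P=\gamma$. Gaussian initial vorticity of this type is standard in NS benchmarks (Z. Li et al., 2021). By change of variables, the assumption also holds for the image of $\gamma$ under a bi-Lipschitz bijection of finitely many Fourier coefficients, such as the flow of a learned Lipschitz vector field.

The next result shows that the same behavior occurs when every problem is constructed from its solution.

**Theorem 2.** *There is a Generator of smooth manufactured solutions, given by an explicit formula in one Gaussian variable, one uniform variable, and one bit, that has log-square failures with exponent $1/4$.*

The construction and proof are in Appendix A.3.

### 3.2 Numerical evaluation

The Verifier estimates $\mu_P$ by the average loss $\widehat\mu_M$ on $M$ independent problems from $\widehat P$. Li and Mou assume that $\ell_{\mathcal A}/\mu_{\widehat P}(\mathcal A)$ is sub-exponential under $\widehat P$, with parameters that we denote by $v_1,v_2$. The proof of their Proposition 1 shows that
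$$
|\mu_P(\mathcal A)-\mu_{\widehat P}(\mathcal A)|\leq a_\varepsilon\,\mu_{\widehat P}(\mathcal A),\qquad a_\varepsilon=v_1\sqrt{2\varepsilon}+v_2\varepsilon, \tag{3}
$$
whenever $D_{\mathrm{KL}}(P\|\widehat P)\leq\varepsilon$. Their proposition requires $a_\varepsilon<1$.

**Theorem 3.** *Suppose $\widehat P$ has log-square failures, and let $0<\varepsilon\leq1$.*

*(i) There is one target $P$ with $D_{\mathrm{KL}}(P\|\widehat P)\leq\varepsilon$ such that, for all $n\geq16$ and all $\mathcal A\in\mathfrak A_n$,*
$$
\mu_P(\mathcal A)\geq\frac{c\,\varepsilon}{(\log n\,\log\log n)^2}.
$$
*For the programs $\mathcal G_n$, the ratio $\widehat\mu_M/\mu_P$ tends to zero in probability as $n\to\infty$, uniformly in $M$.*

*(ii) If $\mathcal A\in\mathfrak A_n$ satisfies the tail assumption with $a_\varepsilon<1$, then $\mu_{\widehat P}(\mathcal A)\geq c\varepsilon/\log^2n$.*

The proof is in Appendix A.4.

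The Verifier thus reports polynomial convergence, although no program achieves it on the target. The loss (2) is bounded, so the tail assumption holds for each fixed program with positive mean loss. However, applying the proposition to $\mathcal G_n$ requires $\varepsilon=O(n^{-p}\log^2n)$.

### 3.3 Guided development

**Theorem 4.** *Suppose $\widehat P$ has log-square failures with exponent $p$. For all $n\geq2$ and $\rho>0$, with constants independent of $\rho$,*
$$
c\min\left\{1,\frac{\rho}{\log^2n}\right\}\leq F_n^\star(\rho)\leq C\left(n^{-p}+\frac{\rho}{\log^2n}\right).
$$
*The grid program $\mathcal G_n$ satisfies the upper bound.*

The proof is in Appendix A.4.

The lower bound applies to the value $F^\star$ in Theorem 1 of Li and Mou, for every family of programs with $n$ queries. No number of development rounds can overcome it. At fixed $\rho$, a small guided objective $\eta$ requires $\exp(\Theta(\sqrt{\rho/\eta}))$ queries, while mean loss $\eta$ requires only polynomially many in $1/\eta$.

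One remedy is a stronger divergence. Let $\psi:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing, and unbounded, with $\psi(0)=0$. For $R\ll\widehat P$, put
$$
D_\psi(R\|\widehat P)=\mathbb E_R\,\psi\big(\log_+(dR/d\widehat P)\big).
$$
Up to additive constants, $\psi(x)=x$ gives KL and $\psi(x)=e^x-1$ gives $\chi^2$. Define $F_n^\psi(\rho)$ by using $D_\psi$ in place of KL.

**Theorem 5.** *Suppose $\widehat P$ has log-square failures, and fix $\rho>0$. Then $F_n^\psi(\rho)=O(n^{-p'})$ for some $p'>0$ if and only if*
$$
\liminf_{x\to\infty}\frac{\log\psi(x)}{\sqrt x}>0.
$$

The proof is in Appendix A.4.

No finite moment of the log-likelihood ratio is therefore enough, while a bound far weaker than $\chi^2$ suffices.

## 4 Related work

**Approximation with random inputs.** Our query model comes from information-based complexity (Traub et al., 1988). The closest mechanism we know is that of Jentzen et al. (2016), who design stochastic differential equations that amplify the unobserved part of a Gaussian input. Here the equation is NS itself, the mean error converges polynomially, and the obstruction lies in the tail.

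Kovachki et al. (2024) prove slow learning rates over large classes of operators. Nickl and Titi (2024) obtain logarithmic rates for the inverse problem of recovering NS initial data. Ameri et al. (2026) use an Euler shear instability to prove lower bounds for quantum simulation. We know of no earlier determination of the optimal failure probability or KL-robust error for the forward NS problem.

**Distribution shift.** Y. Li (2026) relates the growth of a divergence to the sample complexity of estimating a worst-case mean. The mixture and truncation arguments in Appendix A.4 are of the same standard kind. Their new input is the failure probability supplied by Theorems 1 and 2.

**Kolmogorov flows.** Lemma 2 is the continued-fraction construction of Meshalkin and Sinai (1961); see also Friedlander et al. (1997). We include its proof to obtain uniformity in the viscosity. The factorization $JL$, the dissipation identity for $Q$, and the positivity behind Lemma 5 come from Lin and Xu (2019) and the index theory of Lin and Zeng (2022). We combine them with two classical devices, a Chetaev function and Ważewski's retraction argument. Theorem 2 uses Golovkin's observation that two opposite perturbations can share one forcing, as presented by Dolce and Mescolini (2024).

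## 5 Discussion

The results of Li and Mou are consistent with ours. Theorems 3 and 4 limit the accuracy that those results can certify or reach on the two families studied here.

The barrier is not caused by a small denominator in (2). In both constructions, the indistinguishable flows have norms $O(\log n)$ and lie at distance at least $c\sqrt{\log n}$. For the capped joint relative error $\ell^{\mathrm{joint}}=\min\{1,\|\widehat u-u\|_{t,x}/\|u\|_{t,x}\}$, the proofs of (H) therefore apply to $\min\{1,C\sqrt{\log n}\,\ell^{\mathrm{joint}}\}$. At fixed radius, the guided objective then lies between constant multiples of $\log^{-5/2}n$ and $\log^{-2}n$. We have not closed that gap.

The results are asymptotic and use unbounded amplitudes. They do not cover the square torus or the particular finite-dimensional Generators trained by Li and Mou.

## A Proofs

It suffices to prove (H) and (G) for large $n$. Smaller $n$ follow from $\mathfrak A_n\subset\mathfrak A_{n+1}$ after enlarging $C$.

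### A.1 Preliminaries

We use the following standard facts (Constantin and Foias, 1988). Equation (1) has a unique solution $\omega\in C_tH\cap L^2_tH^1$, and $\partial_t\omega\in L^2_tH^{-1}$. The enstrophy identity and the weak formulation give, for smooth $g$,
$$
\sup_t\|\omega\|+\int_0^1\|\nabla\omega\|\,dt\leq C\big(\|\omega_0\|+\sup_t\|f\|\big), \tag{4}
$$
$$
\left|\tfrac{d}{dt}\langle\omega,g\rangle\right|\leq C\|g\|_{C^2}\big(1+\|f\|+\|\omega\|^2\big). \tag{5}
$$
For mean-zero $\theta$, elliptic regularity and the Sobolev and Ladyzhenskaya inequalities give
$$
\|K\theta\|_4\leq C\|\theta\|_{4/3},\qquad \|K\theta\|_\infty\leq C\|\theta\|_4,\qquad \|\theta\|_4^2\leq C\|\theta\|\|\nabla\theta\|. \tag{6}
$$
Let $I_m$ denote trigonometric interpolation on an $m\times m$ grid with $m$ odd. For $r>0$, the usual aliasing estimate (Canuto et al., 2006) gives
$$
\|\operatorname{curl}I_mK\theta-\theta\|\leq Cm^{-r}\|\theta\|_{H^r}. \tag{7}
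$$

**Lemma 1.** *Let $\omega,\omega'$ solve (1) with forcings $f,f'$, and put $\delta=\omega'-\omega$. Then*
$$
\sup_t\|\delta\|_{4/3}\leq\big(\|\delta(0)\|+\sup_t\|f'-f\|\big)\exp\left(C\int_0^1\|\nabla\omega\|\,dt\right).
$$

*Proof.* We have $\partial_t\delta+u'\cdot\nabla\delta-\nu\Delta\delta=W$, where $W=f'-f-K\delta\cdot\nabla\omega$. The function $\Phi(z)=(z^2+\epsilon^2)^{2/3}$ is convex, has bounded second derivative, and satisfies $|\Phi'|\leq\frac43\Phi^{1/4}$.

Test the equation with $\Phi'(\delta)$. Transport contributes zero and diffusion has a favorable sign, so Hölder's inequality gives $\frac d{dt}(\int\Phi(\delta))^{3/4}\leq\|W\|_{4/3}$. By (6),
$$
\|W\|_{4/3}\leq\|f'-f\|+C\|\nabla\omega\|\,\|\delta\|_{4/3}.
$$
Integrate in time, let $\epsilon\to0$, and apply Gronwall's inequality. ∎

Set $J=-\sin y\,\partial_x$ and $L=I+\Delta^{-1}$. The operator $J$ is skew-symmetric and $L$ is symmetric. Since $K(-\cos y)=(\sin y,0)$,
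$$
K\omega\cdot\nabla\omega=-aJL\theta+K\theta\cdot\nabla\theta\qquad\text{when }\omega=-a\cos y+\theta. \tag{8}
$$

**Lemma 2.** *There are $\kappa_0>0$ and $0<\sigma_-<\sigma_+$ with the following property. For each $\kappa\in[0,\kappa_0]$, the operator $JL+\kappa\Delta$ has an eigenvalue $\sigma_\kappa\in[\sigma_-,\sigma_+]$ with eigenfunction*
$$
\varphi_\kappa=e^{i\alpha x}\sum_{l\in\mathbb Z}z_le^{ily},\qquad z_0=1,\qquad |z_l|\leq Ce^{-c|l|},
$$
*where the constants are independent of $\kappa$.*

*Proof.* Put $L_l=1-(\alpha^2+l^2)^{-1}$, so that $L_0<0<L_1\leq L_l<1$ for $l\neq0$. With $d_l=L_lz_l$, the equation for an eigenvalue $\sigma>0$ is
$$
d_{l+1}-d_{l-1}=q_ld_l,\qquad q_l=\frac{2(\sigma+\kappa(\alpha^2+l^2))}{\alpha L_l}.
$$
For $l\geq1$ we have $q_l\geq q_*:=2\sigma/\alpha$. Hence the continued fractions $r_l=1/(q_l+1/(q_{l+1}+\cdots))$ converge locally uniformly in $\sigma>0$ and $\kappa\geq0$. They satisfy $r_l=1/(q_l+r_{l+1})$, and therefore $r_l\leq1/q_*$ and $r_lr_{l+1}\leq1/(1+q_*^2)$.

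Set $d_0=L_0$, and for $l\geq1$ set $d_l=-r_ld_{l-1}$ and $d_{-l}=(-1)^ld_l$. This sequence decays geometrically and solves the recurrence for $l\neq0$. The remaining equation is $q_0+2r_1=0$.

Take $\kappa=0$, so that $q_*\leq q_l\leq q_1=q_*/L_1$ for $l\geq1$. The fraction $r_1$ decreases in its odd entries and increases in its even entries. It is therefore at least the periodic fraction with entries $q_1,q_*,q_1,q_*,\dots$, which is the positive root of $z^2+q_*z=L_1$. As $\sigma\to0$, this root tends to $\sqrt{L_1}$ while $q_0\to0$.

Thus $q_0+2r_1>0$ at some small $\sigma_-$. It is negative at some large $\sigma_+$, since $q_0\to-\infty$ and $r_1\to0$. Both signs persist for small $\kappa$. Let $\sigma_\kappa$ be the smallest root in $[\sigma_-,\sigma_+]$. ∎

### A.2 Proof of Theorem 1

Put $a(t)=Ae^{-\nu t}$ and $\theta=\omega+a(t)\cos y$. By (8),
$$
\partial_t\theta=aJL\theta+\nu\Delta\theta-K\theta\cdot\nabla\theta+f. \tag{9}
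$$
The lower bound uses two lemmas. The first says that sufficiently many flows remain near the unstable shear.

**Lemma 3.** *There is a constant $D$ such that, for all large $A$, the set $\mathcal S_A=\{\omega_0:\sup_{t\leq1}\|\theta(t)\|\leq D\}$ satisfies $\gamma(\mathcal S_A)\geq e^{-CA^2}$.*

The second says that a perturbation with small support drives each of these flows away. Choose a smooth $2\pi$-periodic function $\chi\geq0$ with mean one, supported in an arc of length $\pi/n$, such that $\|\chi^{(k)}\|_\infty\leq C_kn^{k+1}$. For a phase $\vartheta$, define
$$
b_\vartheta(x)=\sin(\alpha x)\,\chi(n\alpha x-\vartheta),\qquad h_\vartheta=\eta\,\partial_xb_\vartheta,\qquad\eta=n^{-2s-6}.
$$
The frequencies of $b_\vartheta$ are $(kn\pm1)\alpha$ for $k\in\mathbb Z$. Thus it has mean zero, and $Kh_\vartheta=(0,\eta b_\vartheta)$. Moreover $\|b_\vartheta\|_{C^k}\leq C_kn^{2k+1}$, so taking $k=\lceil s\rceil+1$ gives $\|h_\vartheta\|_{H^s}\leq C/n$.

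**Lemma 4.** *There is a constant $C_*$ such that the following holds for large $n$ and $A=C_*\log n$. For every $\omega_0\in\mathcal S_A$ and every $\vartheta$, the velocities $u,u'$ with initial vorticities $\omega_0$ and $\omega_0+h_\vartheta$ satisfy $\|u_2'-u_2\|_{t,x}\geq c\sqrt A$.*

These lemmas are proved in Appendices A.2.2 and A.2.3.

*Proof of (H).* Take $A=C_*\log n$. Fix $\omega_0\in\mathcal S_A$ and the program's seed, and draw $\vartheta$ uniformly. The queries made on $\omega_0$ do not depend on $\vartheta$. Each meets the support of $b_\vartheta$ with probability at most $1/(2n)$. With probability at least $1/2$, the program therefore receives the same answers on $\omega_0$ and $\omega_0+h_\vartheta$, and returns the same $\widehat u$.

Since $u_2=(K\theta)_2$, we have $\|u_2\|_{t,x}\leq CD$. Lemma 4 then gives $\|u_2'\|_{t,x}>3\|u_2\|_{t,x}$ for large $n$. If $\widehat u_2$ had relative error below $1/2$ for both flows, we would have
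$$
\|u_2'\|_{t,x}<2\|\widehat u_2\|_{t,x}<3\|u_2\|_{t,x},
$$
a contradiction. So the two losses sum to at least $1/4$ whenever the outputs agree.

Draw $\omega_0\sim\gamma(\cdot\mid\mathcal S_A)$ independently of $\vartheta$. Let $R$ be the equal mixture of the laws of $\omega_0$ and $\omega_0+h_\vartheta$. We have shown that $\mathbb E_R\ell_{\mathcal A}\geq1/16$ for every $\mathcal A\in\mathfrak A_n$.

It remains to bound the density. The Cameron–Martin norm of $\gamma$ is equivalent to the $H^s$ norm, so that of $h_\vartheta$ is at most one for large $n$. By the Cameron–Martin formula (Bogachev, 1998), the translate of $\gamma$ by $h_\vartheta$ has a density of $L^2(\gamma)$ norm at most $\sqrt e$. Hence $d=dR/d\gamma$ satisfies
$$
\mathbb E_Rd=\mathbb E_\gamma d^2\leq e\,\gamma(\mathcal S_A)^{-2}.
$$
Let $R_n$ be $R$ conditioned on $\{d\leq100e\,\gamma(\mathcal S_A)^{-2}\}$. This event has $R$-probability at least $0.99$, so
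$$
\mathbb E_{R_n}\ell_{\mathcal A}\geq\tfrac1{16}-\tfrac1{100}>\tfrac1{20}.
$$
Lemma 3 gives $dR_n/d\gamma\leq e^{CA^2}$. Since $R_n$ is supported on $\{\|\omega_0\|\leq2A\}$, Assumption 1 gives $dR_n/d\widehat P\leq e^{CA^2}$. ∎

*Proof of (G).* Let $m$ be the largest odd integer with $m^2\leq n$. The program queries the initial velocity on the $m\times m$ grid. It returns the velocity that solves (1) with initial vorticity $\operatorname{curl}I_mK\omega_0$ and the known forcing.

Choose $r\in(2p,s-1)$ and put $N=\lceil\log^3n\rceil$. For a small constant $c_*$, consider three conditions:

1. $\|\omega_0\|\leq c_*\log n$.
2. $\|\omega_0\|_{H^r}\leq\log^2n$.
3. Both $\max_{1\leq j\leq N}|\langle\omega_0,\cos jy\rangle|$ and $\max_{1\leq j\leq N}|\langle\omega_0,\cos j\alpha x\rangle|$ are at least $N^{-s-1}$.

The first fails with $\widehat P$-probability at most $Be^{-c_*^2\log^2n/B}$. Since $\gamma(H^r)=1$, Fernique's theorem shows that the second fails with $\gamma$-probability at most $Ce^{-c\log^4n}$. The coefficients in the third are independent, with standard deviations at least $cN^{-s}$, so it fails with $\gamma$-probability at most $2(C/N)^N$. When the first condition holds, $d\widehat P/d\gamma\leq e^{C\log^2n}$. Thus all three hold except with $\widehat P$-probability $Ce^{-c\log^2n}$.

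Suppose they hold. Lemma 1, together with (4), (6), and (7), gives
$$
\|\widehat u-u\|_{t,x}\leq Cn^{-r/2+Cc_*}\log^2n,
$$
with $C$ independent of $c_*$. By (4) and (5), the two large coefficients in the third condition retain half their size for a time at least $(\log n)^{-C}$. Also
$$
|\langle\omega,\cos jy\rangle|\leq N\|u_1\|,\qquad|\langle\omega,\cos j\alpha x\rangle|\leq N\|u_2\|.
$$
Both denominators in (2) are therefore at least $(\log n)^{-C}$. Choosing $c_*$ small makes the loss at most $n^{-p}$ for large $n$. ∎

#### A.2.1 Coordinates near the shear

Write $\sigma=\sigma_0$ for the eigenvalue in Lemma 2 at $\kappa=0$. Let $E_+$ be the real span of $\operatorname{Re}\varphi_0$ and $\operatorname{Im}\varphi_0$. Let $E_-$ be its image under the reflection $y\mapsto-y$. This reflection commutes with $L$ and anticommutes with $J$. Thus $E_\pm$ are two-dimensional and $JL=\pm\sigma$ on $E_\pm$.

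Put $Q(\theta)=\langle L\theta,\theta\rangle$. The symbol of $L$ is $1-|m|^{-2}$, and $1/2<\alpha<1$. Hence the negative eigenspace of $L$ is spanned by $\cos\alpha x$ and $\sin\alpha x$, and its kernel is spanned by $\cos y$ and $\sin y$. Note that $E_\pm\perp\ker L$. Also $Q$ vanishes on $E_\pm$, because $\pm\sigma Q(e)=\langle Le,JLe\rangle=0$ for $e\in E_\pm$.

Let $\Pi_+$, $\Pi_-$, and $\Pi_0$ be the orthogonal projections onto $LE_-$, $LE_+$, and $\ker L$, respectively. Their ranges consist of smooth functions. The identity $\langle JL\theta,Le\rangle=-\langle L\theta,JLe\rangle$ and the vanishing of $J$ on $\ker L$ give
$$
\Pi_\pm JL=\pm\sigma\Pi_\pm,\qquad\Pi_0JL=0. \tag{10}
$$

**Lemma 5.** *There are $\Lambda,c_0>0$ such that, for all $\theta\in H$,*
$$
\mathcal N(\theta):=Q(\theta)+\Lambda\big(\|\Pi_+\theta\|^2+\|\Pi_-\theta\|^2+\|\Pi_0\theta\|^2\big)\geq c_0\|\theta\|^2.
$$
*Moreover, $\Pi_+:E_+\to LE_-$ is a bijection.*

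*Proof.* Suppose the three projections of $\theta$ vanish and $Q(\theta)\leq0$. Then $Q\leq0$ on $E_++\mathbb R\theta$. A subspace of $(\ker L)^\perp$ on which $Q\leq0$ has dimension at most two, so $\theta\in E_+$. Likewise $\theta\in E_-$, and hence $\theta=0$.

If the inequality failed for all $\Lambda$ and $c_0$, there would be unit vectors $\theta_k$ whose three projections tend to zero, with $\limsup Q(\theta_k)\leq0$. Pass to a weak limit $\theta$. Since $Q(\theta_k)=1-\|K\theta_k\|^2$ and $K$ is compact, $\|K\theta\|\geq1\geq\|\theta\|$. Then $\theta\neq0$ and $Q(\theta)\leq0$, a contradiction.

Finally, polarizing $Q=0$ on $E_+$ gives $\Pi_-E_+=0$. Hence $\Lambda\|\Pi_+e\|^2=\mathcal N(e)\geq c_0\|e\|^2$ on $E_+$. The map is injective, and its target has dimension at most two. ∎

#### A.2.2 Proof of Lemma 3

Equations (9) and (10) give
$$
\left\|\tfrac d{dt}\Pi_\pm\theta\mp a\sigma\Pi_\pm\theta\right\|\leq C(1+\|\theta\|^2). \tag{11}
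$$

**An a priori bound.** We claim that for each $D_0$ there is $D$ such that, for all large $A$ and all $T\leq1$,
$$
\|\theta(0)\|\leq D_0\ \text{ and }\ \sup_{t\leq T}\|\Pi_+\theta\|\leq2\quad\Longrightarrow\quad\sup_{t\leq T}\|\theta\|\leq D. \tag{12}
$$
Both $JL\theta$ and $K\theta\cdot\nabla\theta$ are orthogonal to $L\theta$. In Fourier variables, $\langle L\theta,\Delta\theta\rangle=-Q(\theta)-\|\nabla L\theta\|^2$. Poincaré's inequality then yields
$$
\tfrac d{dt}Q(\theta)=-2\nu Q(\theta)-2\nu\|\nabla L\theta\|^2+2\langle L\theta,f\rangle\leq-2\nu Q(\theta)+C.
$$
Thus $Q(\theta(t))\leq D_0^2+C$.

Let $D\geq D_0$ be chosen below, and work on the maximal initial subinterval of $[0,T]$ on which $\|\theta\|\leq2D$. By (11) and $a\geq Ae^{-\nu}$,
$$
\|\Pi_-\theta\|\leq D_0+C(1+D^2)/A\leq D_0+1
$$
for large $A$. The function $\theta^\perp=\theta-\Pi_0\theta$ has the same values of $Q$ and $\Pi_\pm$ as $\theta$. Lemma 5 therefore gives $\|\theta^\perp\|\leq C_1$, with $C_1$ independent of $D$ and $A$.

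The shear $\Pi_0\theta$ does not interact with itself, so (9) and (10) give
$$
\left\|\tfrac d{dt}\Pi_0\theta\right\|\leq C\big(1+\|\Pi_0\theta\|+\|\theta^\perp\|\|\Pi_0\theta\|+\|\theta^\perp\|^2\big).
$$
Gronwall's inequality yields $\|\theta\|\leq C_2$, again independently of $D$ and $A$. Taking $D=\max\{D_0,C_2\}$ proves (12) by continuity.

**One trapped flow for each background.** Fix $\xi\in H$ with $\|\xi\|\leq1$. For $z$ in the closed unit disc of $LE_-$, let $e_z\in E_+$ solve $\Pi_+(\xi+e_z)=z$. Choose $D_0$ so that $\|\xi+e_z\|\leq D_0-1$ for all such $\xi$ and $z$. Start (9) from $\xi+e_z$.

Suppose that, for every $z$, the norm $\|\Pi_+\theta\|$ first equals one at a time $T(z)<1$. At that time, (11) and (12) give
$$
\tfrac d{dt}\|\Pi_+\theta\|^2\geq2\sigma Ae^{-\nu}-C(1+D^2)>0.
$$
The crossing is transversal, so Lemma 1 makes $T$ continuous. Also $T=0$ on the boundary circle. Then $z\mapsto\Pi_+\theta(T(z))$ is a continuous retraction of the disc onto its boundary, which is impossible. Hence some $z=z(\xi)$ satisfies $\sup_{t\leq1}\|\Pi_+\theta\|\leq1$.

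By Lemma 1 and (4), a change of size $e^{-C_3A}$ in this initial condition changes $\Pi_+\theta$ by at most one, for a sufficiently large constant $C_3$. By (12), $\mathcal S_A$ contains the ball of radius $e^{-C_3A}$ in $H$ around $\xi+e_{z(\xi)}-A\cos y$.

**Gaussian measure.** The three-dimensional space $E=E_+\oplus\mathbb R\cos y$ lies in the Cameron–Martin space. Under $\gamma$ we can therefore write $\omega_0=\xi+Z$, where $Z$ is a nondegenerate centered Gaussian vector in $E$ and $\xi$ is an independent centered Gaussian element of $H$.

The event $\|\xi\|\leq1$ has positive probability, independent of $A$. On this event, $\omega_0\in\mathcal S_A$ whenever $Z$ lies in a certain ball of radius $e^{-C_3A}$ whose center has norm at most $CA$. The conditional probability of this is at least $ce^{-3C_3A-CA^2}$. ∎

#### A.2.3 Proof of Lemma 4

Define the quadratic form
$$
V(\delta)=2\Lambda\|\Pi_+\delta\|^2-\mathcal N(\delta)=\langle(S-I)\delta,\delta\rangle,\qquad S=-\Delta^{-1}+\Lambda(\Pi_+-\Pi_--\Pi_0).
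$$
The operator $S$ is symmetric and bounded from $H$ to $H^2$. By Lemma 5,
$$
V(\delta)\geq0\quad\Longrightarrow\quad c_0\|\delta\|^2\leq2\Lambda\|\Pi_+\delta\|^2. \tag{13}
$$
Reflection in $y$ fixes $\cos\alpha x$ and exchanges the ranges of $\Pi_\pm$. Hence $V(\cos\alpha x)=-Q(\cos\alpha x)>0$.

Take $C_*=4e^\nu(4s+13)/\sigma$, and let $n$ be large enough that $n\geq A^6$. Put $\delta=\omega'-\omega$. By (4), both vorticities have norm at most $CA$ at all times.

**The difference enters the cone $\{V>0\}$.** Let $w(t)=(0,e^{\nu t\partial_x^2}b_\vartheta)$. The Fourier coefficients of $\chi$ satisfy $\widehat\chi_0=1$, $|\widehat\chi_k|\leq1$, and $\sum_k|\widehat\chi_k|^2\leq Cn$. Thus
$$
\big\|w(t)-(0,e^{-\nu\alpha^2t}\sin\alpha x)\big\|_{W^{1,\infty}}\leq C\sum_{k\neq0}|\widehat\chi_k|\,|k|n\,e^{-ck^2n^2t}. \tag{14}
$$
By Cauchy–Schwarz, the integral of the right side over $t\geq0$ is at most $Cn^{-1/2}$.

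The divergence-free field $v=(u'-u)/\eta-w$ has mean zero and vanishes at $t=0$. For some pressure $q$, it solves
$$
\partial_tv+u'\cdot\nabla v+v\cdot\nabla u+\nabla q=\nu\Delta v+W,\qquad W=-u'\cdot\nabla w-w\cdot\nabla u.
$$
Here $\|W\|\leq CA\|w\|_{W^{1,\infty}}$. For $t_1=A^{-3}$, it follows that
$$
\int_0^{t_1}\|W\|\,dt\leq CA(t_1+n^{-1/2})\leq CA^{-2}.
$$
By (6), $|\langle v\cdot\nabla u,v\rangle|\leq CA\|v\|\|\nabla v\|$. The energy inequality is therefore
$$
\tfrac d{dt}\|v\|^2+\nu\|\nabla v\|^2\leq CA^2\|v\|^2+2\|W\|\|v\|.
$$
It gives $\sup_{t\leq t_1}\|v\|\leq CA^{-2}$ and $\int_0^{t_1}\|\nabla v\|^2dt\leq CA^{-4}$.

Choose $t_0\in[t_1/2,t_1]$ with $\|\nabla v(t_0)\|^2\leq C/A$. Since $n^2t_0\geq n^{3/2}/2$, the right side of (14) tends to zero at $t_0$. Hence $\delta(t_0)/\eta\to\alpha\cos\alpha x$ in $H$ as $n\to\infty$, uniformly in $\omega_0$ and $\vartheta$. For large $n$,
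$$
V(\delta(t_0))\geq c\eta^2,\qquad\|\delta(t_0)\|\leq C\eta. \tag{15}
$$

**The difference grows inside the cone.** Subtracting two copies of (9) gives
$$
\partial_t\delta=aJL\delta+\nu\Delta\delta-K(\theta+\delta)\cdot\nabla\delta-K\delta\cdot\nabla\theta,
$$
where $\|\theta\|\leq D$. We pair each term with $2(S-I)\delta$. By (10) and Lemma 5,
$$
2\langle(S-I)\delta,JL\delta\rangle=2\Lambda\sigma\big(\|\Pi_+\delta\|^2+\|\Pi_-\delta\|^2\big)\geq\sigma V(\delta)+\sigma c_0\|\delta\|^2.
$$
Since $\Delta S$ is bounded on $H$,
$$
2\nu\langle(S-I)\delta,\Delta\delta\rangle\geq2\nu\|\nabla\delta\|^2-C\|\delta\|^2.
$$
The third term is orthogonal to $\delta$. Integration by parts gives
$$
2|\langle S\delta,K(\theta+\delta)\cdot\nabla\delta\rangle|\leq2\|\nabla S\delta\|_4\|K(\theta+\delta)\|_4\|\delta\|\leq C(1+\|\delta\|)\|\delta\|^2.
$$
For the last term, integration by parts, (6), and Young's inequality give
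$$
\begin{aligned}
2|\langle(S-I)\delta,K\delta\cdot\nabla\theta\rangle|&\leq CD\|K\delta\|_\infty\|\nabla\delta\|\\
&\leq C\|\delta\|^{1/2}\|\nabla\delta\|^{3/2}\leq2\nu\|\nabla\delta\|^2+C\|\delta\|^2.
\end{aligned}
$$
Combining the four estimates,
$$
\tfrac d{dt}V(\delta)\geq a\sigma V(\delta)+\big(a\sigma c_0-C-C\|\delta\|\big)\|\delta\|^2.
$$
Thus there is $c_1>0$ such that, for large $A$, we have $\frac d{dt}V\geq a\sigma V$ as long as $\|\delta\|\leq c_1A$.

If $\|\delta\|<c_1A$ throughout $[t_0,1/2]$, then (15) and the choice of $C_*$ would give
$$
CA^2\geq V(\delta(1/2))\geq c\eta^2\exp(\sigma e^{-\nu}A/4)=cn.
$$
This is false for large $n$. So there is a first time $t_*\in[t_0,1/2]$ with $\|\delta(t_*)\|=c_1A$. At that time $V>0$, and (13) gives $\|\Pi_+\delta(t_*)\|\geq cA$.

**The second velocity components separate.** By (5), $\Pi_+\delta$ is $CA^2$-Lipschitz in time. It therefore has norm at least $cA$ on an interval of length $c/A$.

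Every $g\in LE_-$ is smooth and satisfies $\partial_x^2g=-\alpha^2g$. Hence
$$
\langle\delta,g\rangle=\alpha^{-2}\langle\partial_x\Delta^{-1}\delta,\Delta\partial_xg\rangle.
$$
Since $\partial_x\Delta^{-1}\delta=u_2'-u_2$, this yields $\|\Pi_+\delta\|\leq C\|u_2'-u_2\|$. Integrating over the interval gives $\|u_2'-u_2\|_{t,x}^2\geq cA$. ∎

### A.3 Proof of Theorem 2

**Construction.** Draw independently $Z\sim N(0,1)$, $\tau\sim\operatorname{Unif}[0,1/4]$, and a fair bit $\iota\in\{0,1\}$. Put
$$
A=A_0+|Z|,\qquad\epsilon_A=e^{-\sigma_-A/4},
$$
where $A_0\geq\max\{1,\nu/\kappa_0\}$ is large enough that $\epsilon_{A_0}\leq1/4$. Fix a smooth nondecreasing function $\Gamma$ that equals zero on $(-\infty,0]$ and one on $[1,\infty)$. Using Lemma 2 with $\kappa=\nu/A$, define
$$
\theta(t)=Ae^{A\sigma_\kappa(t-1)}\operatorname{Re}\varphi_\kappa,\qquad\zeta(t)=1-2\iota\,\Gamma\!\left(\frac{t-\tau}{\epsilon_A}\right),\qquad\omega=-A\cos y+\zeta\theta.
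$$
Since $\partial_t\theta=(AJL+\nu\Delta)\theta$, identity (8) shows that $\omega$ solves (1) with
$$
f=-\nu A\cos y+\zeta'\theta+\zeta^2K\theta\cdot\nabla\theta. \tag{16}
$$
Let $\widehat P$ be the law of $(\omega(0),f)$.

*Proof of (H).* Let $R_n$ be the law obtained by conditioning on $|Z|\geq(4/\sigma_-)\log(8n)$. Its density relative to $\widehat P$ is at most $e^{C\log^2n}$, and $\epsilon_A\leq1/(8n)$ under this conditioning.

Fix $A$ and the program's seed. The problem with $\iota=0$ does not depend on $\tau$. The problem with $\iota=1$ has the same initial data. By (16), it also has the same forcing outside the time window $[\tau,\tau+\epsilon_A]$, because there $\zeta'=0$ and $\zeta^2=1$. Each query made on the first problem meets this window with probability at most $4\epsilon_A\leq1/(2n)$. The two outputs therefore agree with probability at least $1/2$.

Put $X=\|(K\theta)_2\|_{t,x}$. The second velocity components of the two solutions have norm at most $X$. They equal $\pm(K\theta)_2$ for $t\geq1/2$, and $\|(K\theta)_2\|$ increases in time, so their distance is at least $X$. A common output has relative error at least $1/2$ on one of them, and the two losses sum to at least $1/4$. Hence $\mathbb E_{R_n}\ell_{\mathcal A}\geq1/16$. ∎

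*Proof of (G).* The switching window lies in $[0,1/2]$, where $\|\theta\|_{C^3}\leq CA\epsilon_A^2$. Also $|\zeta'|\leq C/\epsilon_A$ and $|\zeta''|\leq C/\epsilon_A^2$. It follows that, for all $t$,
$$
\|\omega\|_{H^2}\leq CA,\qquad\|f\|_{H^2}+\|\partial_tf\|\leq CA^3.
$$
The program queries the initial velocity, and the force at $\lfloor\sqrt n\rfloor$ equally spaced times. It uses an $m\times m$ grid with $m^2\asymp\sqrt n$, chosen to respect the budget. It interpolates trigonometrically in space and linearly in time, takes curls, and solves (1). By (6), (7), and Lemma 1,
$$
\|\widehat u-u\|_{t,x}\leq CA^3e^{CA}n^{-1/2}.
$$
The $x$-average of $u_1$ is $A\sin y$, so $\|u_1\|_{t,x}\geq cA$. The normalization $z_0=1$ in Lemma 2 gives $\|u_2\|_{t,x}\geq c\sqrt A$. For small $c_*$ and large $n$, the loss is therefore at most $n^{-1/4}$ on $\{A\leq c_*\log n\}$. The complementary event has probability at most $Ce^{-c\log^2n}$. ∎

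### A.4 Proofs of Theorems 3–5

Let $\mathcal B_n=\{\ell_{\mathcal G_n}>n^{-p}\}$. By (G), we can choose $\lambda_n=c\log^2n$ so that $\widehat P(\mathcal B_n)\leq Ce^{-2\lambda_n}$. Every distribution $R$ satisfies
$$
\mathbb E_R\ell_{\mathcal G_n}\leq n^{-p}+R(\mathcal B_n). \tag{17}
$$
For $w\in[0,1]$, put $R_{n,w}=(1-w)\widehat P+wR_n$. Property (H) and convexity of KL give
$$
D_{\mathrm{KL}}(R_{n,w}\|\widehat P)\leq Cw\log^2n,\qquad\inf_{\mathcal A\in\mathfrak A_n}\mathbb E_{R_{n,w}}\ell_{\mathcal A}\geq\frac w{20}. \tag{18}
$$

*Proof of Theorem 3.* For $k\geq1$, put $n_k=2^{2^k}$ and $w_k=c'\varepsilon4^{-k}k^{-2}$. Define
$$
P=\Big(1-\sum_kw_k\Big)\widehat P+\sum_kw_kR_{n_k}.
$$
For small $c'$, this is a probability distribution with $D_{\mathrm{KL}}(P\|\widehat P)\leq C\sum_kw_k4^k\leq\varepsilon$.

Given $n\geq16$, take the least $k$ with $n\leq n_k$. Then $4^k\leq C\log^2n$ and $k\leq C\log\log n$. Every $\mathcal A\in\mathfrak A_n$ has $\mu_P(\mathcal A)\geq w_k/20$, which is the stated bound. For $\mathcal G_n$ we have $\mathbb E\widehat\mu_M\leq Cn^{-p}$ for every $M$, so Markov's inequality completes (i).

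For (ii), apply (3) to $R_{n,w}$ with $w=\min\{1,\varepsilon/(C\log^2n)\}$. By (18),
$$
w/20\leq(1+a_\varepsilon)\mu_{\widehat P}(\mathcal A)\leq2\mu_{\widehat P}(\mathcal A).\qquad∎
$$

*Proof of Theorem 4.* The lower bound is (18) with $w=\min\{1,\rho/(C\log^2n)\}$. For the upper bound, let $D_{\mathrm{KL}}(R\|\widehat P)\leq\rho$. The entropy inequality, applied to $\lambda_n\mathbf 1_{\mathcal B_n}$, gives
$$
\lambda_nR(\mathcal B_n)\leq\rho+\log\big(1+e^{\lambda_n}\widehat P(\mathcal B_n)\big)\leq\rho+Ce^{-\lambda_n}.
$$
Substitute this into (17) and use $e^{-\lambda_n}\leq Cn^{-p}$. ∎

*Proof of Theorem 5.* Suppose $D_\psi(R\|\widehat P)\leq\rho$. Split $\mathcal B_n$ according to whether $dR/d\widehat P\leq e^{\lambda_n}$. Markov's inequality gives $R(\mathcal B_n)\leq Ce^{-\lambda_n}+\rho/\psi(\lambda_n)$ for large $n$. By (17),
$$
F_n^\psi(\rho)\leq Cn^{-p}+\frac{\rho}{\psi(c\log^2n)}.
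$$
This is polynomially small under the stated condition on $\psi$.

Conversely, choose $x_0\in(0,1]$ with $\psi(x_0)\leq\rho/2$, and write $d_n=dR_n/d\widehat P$. The density of $R_{n,w}$ is at most $\min\{1+wd_n,e^{C\log^2n}\}$. On $\{wd_n\leq x_0\}$, its logarithm is at most $x_0$. On the complement it is at most $2wd_n/x_0$, so the complement has $R_{n,w}$-probability at most $2w/x_0$. Hence
$$
D_\psi(R_{n,w}\|\widehat P)\leq\frac\rho2+\frac{2w}{x_0}\,\psi(C\log^2n).
$$
Take $w=\rho x_0/(4\psi(C\log^2n))$, which is at most one for large $n$. Then (18) gives
$$
F_n^\psi(\rho)\geq\frac{\rho x_0}{80\,\psi(C\log^2n)}.
$$
If $F_n^\psi(\rho)=O(n^{-p'})$, it follows that $\log\psi(C\log^2n)\geq p'\log n-O(1)$. Monotonicity of $\psi$ now gives $\liminf_{x\to\infty}x^{-1/2}\log\psi(x)>0$. ∎
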